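# Reusing the Sketch in DP-SGD with Randomized Clipping

Claude

*Autonomous unpublished manuscript*

Randomized clipping replaces the per-sample gradient norms in DP-SGD by estimates from a random sketch with $k$ rows. Its known privacy analyses need a new sketch at every step. We ask whether the sketch can be drawn once and kept, and show that the answer depends on how many examples share it. For long full-batch runs on $n$ examples with nominal Gaussian privacy parameter $\mu$, the threshold is $k=\Theta(n\mu)$. Above it, the Gaussian noise added to protect the data also protects the sketch, and standard accountants apply with a small correction. Below it, the released updates can steer a gradient toward the kernel of the sketch, and the privacy loss grows exponentially in the number of steps. In contrast, a sketch that belongs to a single example can be kept for the whole run at logarithmic size. The positive results rest on a new high-probability bound for adaptively queried sketches that loses no logarithmic factors.

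## 1 Introduction

DP-SGD (Abadi et al., 2016) limits the influence of each example by clipping its gradient, and computing the required norms is expensive. DP-SGD-JL (Bu et al., 2021) and DP-SGD-RC (Ullah et al., 2026) estimate them instead. For a gradient matrix $M$, DP-SGD-RC clips using $\|PM\|_F$, where $P$ is a Gaussian matrix with $k$ rows.

The privacy proofs use the fact that $P$ is independent of the current gradient. Ullah et al. draw $P$ separately for each example in their pseudocode, and count one matrix per batch in their memory bound. In either reading it is discarded after the step. An implementation could easily do otherwise, by storing $P$ with the layer or regenerating it from a fixed seed. This looks harmless, since $P$ is never released and affects only one scalar per example.

Those scalars, however, enter the model update, and the update determines the next gradients. In this work we ask: *how large must a sketch be if it is reused across steps?*

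### 1.1 Contributions

**A criterion for safe reuse.** Let a sketch be used by $B_t$ examples at step $t$, with noise multiplier $\sigma$. We define its *load* as $\Lambda=\sigma^{-1}(\sum_t B_t^2)^{1/2}$, omitting its last use. We show that all $N$ squared-norm estimates in a run have relative error at most $\gamma$, with probability $1-\beta$, for
$$k=O\big(\Lambda/\gamma+\log(N/\beta)/\gamma^2\big).$$
The second term is the usual cost for non-adaptive inputs. The first is the price of reuse, and it is optimal in both $\Lambda$ and $\gamma$.

**A matching attack.** Once the load exceeds a constant multiple of $k$, every further $O(k)$ full-batch steps can multiply the sensitivity by a constant. Table 1 gives the resulting threshold.

**A convex counterexample.** That attack uses gradients chosen from the history of the run. We also give a fixed convex quadratic loss on which using a sketch just twice violates any prescribed $(\varepsilon,\delta)$ guarantee.

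**Table 1.** Sketch size for $T$ full-batch steps on $n$ examples, with $\mu=\sqrt T/\sigma$ and $(\varepsilon,\delta)$ fixed as in Corollary 4.

| Sketch schedule | Load | Rows $k$ |
|---|---|---|
| Redrawn at every step | $0$ | $O(\log(nT))$ |
| Frozen, one per example | $\le\mu$ | $O(\log(nT))$ |
| Frozen, one per group of $g$ examples | $\le g\mu$ | $O(g+\log(nT))$ |
| Frozen, shared by all examples | $\le n\mu$ | $\Theta(n)$ |

## 2 Related Work

Bu et al. (2021) analyze DP-SGD with a random sensitivity, and Ullah et al. (2026) extend this to matrix gradients. R. Zhang (2026) sharpens their accountant by showing that rank-one gradients are worst in an explicit noise regime. All three assume fresh sketches, and our attacks do not apply to those algorithms. We know of no earlier analysis of reuse in randomized clipping.

**Comparison with robust sketching.** Hardt and Woodruff (2013) showed that adaptive queries break linear norm sketches. Hassidim et al. (2020) showed that differentially private aggregation lets a sketch survive $\tilde\Omega(k^2)$ queries. Attacks of size $\tilde O(k^2)$ are due to Ahmadian et al. (2025) and Cohen and Stemmer (2026). The latter also prove that a Gaussian sketch survives $\Omega(\alpha^2k^2)$ queries at accuracy $\alpha$ for a restricted query family, and $\tilde\Omega(\alpha^2k^2)$ arbitrary queries with a stateful responder.

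These defenses design the responder, whereas ours is dictated by DP-SGD: a sum of clipped gradients plus Gaussian noise. With one example per step and constant $\sigma,\gamma$, Theorem 1 keeps the plain estimate accurate for $\Omega(k^2)$ arbitrary adaptive queries, with no logarithmic loss and failure probability $e^{-\Omega(k)}$. This concerns the estimate before noise is added, and the specialized responder has a better dependence on accuracy.

**Techniques.** Our basic probe adapts the sign-comparison attack of Cherapanamjeri and Nelson (2020). We run it through noisy clipped sums and iterate it at shrinking scales. The safety proof follows the max-information approach of Dwork et al. (2015). It borrows Gaussian mixture martingales (Abbasi-Yadkori et al., 2011), a Hellinger-type argument from Bayesian consistency (T. Zhang, 2006), and the Gaussian shift used in variational concentration proofs (Zhivotovskiy, 2024).

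## 3 Preliminaries

**Definition (Differential privacy).** A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_{\mathcal D}(E)\le e^\varepsilon\Pr_{\mathcal D'}(E)+\delta$ for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ by adding or removing one example.

**Definition (Workload).** A *workload* assigns to each example $i$ and step $t$ a gradient $M_{t,i}\in\mathbb R^{p\times d}$. It is a measurable function of that example and the earlier outputs $y_{<t}$.

Gradients of a fixed loss along SGD or Adam iterates form a workload. Composition-based accountants certify privacy for all workloads. For example, $T$ full-batch steps with exact clipping are $\mu$-Gaussian DP ($\mu$-GDP) with $\mu=\sqrt T/\sigma$ (Dong et al., 2022).

We normalize the clipping threshold to $1$. Matrix norms and inner products are Frobenius. The letters $c,C$ denote positive absolute constants unless stated otherwise.

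## 4 Randomized Clipping with Reused Sketches

A *sketch* is a matrix $P\in\mathbb R^{k\times p}$ with independent $\mathcal N(0,1/k)$ entries. A *schedule* assigns one of several independent sketches, $P(t,i)$, to example $i$ at step $t$. The assignment depends only on $t$ and the example's identifier. A sketch is *frozen* if it is never redrawn.

**Algorithm 1 (DP-SGD-RC with a schedule).** For $t=1,\dots,T$:

1. Draw a batch $\mathcal B_t$, independently of the sketches and the noise.
2. With independent standard Gaussian $\xi_t$, release
$$y_t=\sum_{i\in\mathcal B_t}\frac{M_{t,i}}{\max\{1,\|P(t,i)M_{t,i}\|\}}+\sigma\xi_t .$$

**Definition (Load).** Suppose a sketch is used by $B_t$ members of $\mathcal B_t$ and is last used at step $T'$. Its load is $\Lambda=\sigma^{-1}\big(\sum_{t<T'}B_t^2\big)^{1/2}$.

The analysis uses an auxiliary process. Put $\Delta=P^\top P-I$ and $O=MM^\top/\|M\|^2$, with $O=0$ if $M=0$. Then $\|O\|\le1$ and $\|PM\|^2=\|M\|^2(1+\langle O,\Delta\rangle)$. For $\gamma\in(0,1/2]$ and any symmetric matrix $D$, define
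$$\operatorname{cap}(M,D)=\frac{M}{\max\big\{1,\ \|M\|\sqrt{1+\max\{-\gamma,\langle O,D\rangle\}}\big\}}.$$
The *capped run* uses $\operatorname{cap}(M,\Delta)$ in place of each clipped gradient. The two agree whenever $\langle O,\Delta\rangle\ge-\gamma$. The map $s\mapsto(1+s)^{-1/2}$ is $\sqrt2$-Lipschitz on $[-1/2,\infty)$, so
$$\|\operatorname{cap}(M,D)\|\le(1-\gamma)^{-1/2},\qquad \|\operatorname{cap}(M,D)-\operatorname{cap}(M,D')\|\le\sqrt2\,|\langle O,D-D'\rangle|. \tag{1}$$

## 5 Privacy Analysis and Accounting

### 5.1 Privacy Analysis

**Theorem 1.** *Fix the batches, let $N=\sum_t|\mathcal B_t|$, and let $\gamma\in(0,1/2]$. Suppose every sketch has load at most $\gamma k/102$. Then for every workload, with probability at least $1-5Ne^{-k\gamma^2/32}$, all $N$ gradients satisfy*
$$(1-\gamma)\|M_{t,i}\|^2\le\|P(t,i)M_{t,i}\|^2\le(1+\gamma)\|M_{t,i}\|^2 .$$
*Outside an event of this failure probability, Algorithm 1 also coincides with the capped run.*

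**Proof Sketch.** The full proof is in Appendix B.1. Let $u=k\gamma^2/32$.

1. **Reference process.** We compare the capped run with one in which $\Delta$ is replaced by an independent Gaussian symmetric matrix whose variance is a large constant times that of $\Delta$.
2. **Information bound.** The likelihood ratio between the two is controlled by the load and by one quadratic form in $\Delta$. While that form is small, the ratio is at most $e^{3u}$.
3. **Non-adaptive concentration.** For gradients independent of $\Delta$, an inaccurate estimate or a large quadratic form has probability $O(e^{-4u})$.
4. **First failure.** Up to the first failure the information bound applies, so that failure has probability $O(e^{-u})$.

The enlarged variance in step 1 is what makes the exponent in step 2 smaller than the one in step 3.

**Several layers and other sketches.** The proof uses the law of $P$ only through Lemma 7. That lemma holds unchanged when $\Delta$ and $O$ are block diagonal, with one block per layer and independent sketches across layers. It also holds for independent sub-Gaussian entries, such as $\pm1/\sqrt k$, with $k$ replaced by a constant multiple of $k$ (Rudelson and Vershynin, 2013). Theorem 1 extends accordingly.

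### 5.2 Privacy Accounting

**Corollary 2.** *Suppose that on each dataset under consideration, with probability at least $1-\beta$ over the batches, $N\le N_0$ and every load is at most $\gamma k/102$. Suppose exact DP-SGD, with the same sampler and noise multiplier $\sigma\sqrt{1-\gamma}$, is $(\varepsilon,\delta)$-DP for all workloads. Then Algorithm 1 is*
$$\Big(\varepsilon,\ \delta+(1+e^\varepsilon)\big(\beta+5N_0e^{-k\gamma^2/32}\big)\Big)\text{-DP},$$
*even if the sketches are published after the last step.*

*Proof.* Condition on the sketches. By (1), the capped run multiplied by $\sqrt{1-\gamma}$ is exact DP-SGD on a workload whose gradients have norm at most $1$. It is therefore $(\varepsilon,\delta)$-DP. By Theorem 1, on each dataset the two runs, jointly with the sketches, are within total variation distance $\beta+5N_0e^{-k\gamma^2/32}$. ∎

This gives the upper bounds in Table 1. It also gives a refresh rule: a sketch shared by batches of size $B$ meets the load condition for $1+\lfloor(\gamma k\sigma/(102B))^2\rfloor$ consecutive steps.

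## 6 Attacks

Throughout this section $d=1$, and all examples share one frozen, secret sketch. The dataset has an even number $n$ of *decoys* and possibly one *target*. Coordinates are numbered from $0$.

### 6.1 Exponential Growth of the Sensitivity

**Theorem 3.** *Use Poisson sampling at rate $q\in(0,1]$, and put $B=qn$. For integers $K\ge k$ and $J\ge1$, let $z=e^{J/48}/(3\sqrt K)$. There are a workload in dimension $p=O(KJ)$ and a time*
$$T_0\le C\left(\frac{K^2\sigma^2}{B^2}+JK\Big(1+\frac{K(1-q)}{B}\Big)\right)$$
*with the following property. After step $T_0$ all decoy gradients vanish, and with probability at least $1-(J+1)e^{-K}$ the target's clipped gradient has coordinate $0$ equal to $z$ at every later step.*

*Suppose further that $q=1$, $\sigma=\sqrt T/\mu$, $K\le cn\mu$, $J\le cT/K$ and $(J+1)e^{-K}\le1/4$. Then $(\varepsilon,1/2)$-DP requires*
$$\varepsilon\ge\frac{\mu^2e^{J/24}}{144K}-3 .$$

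**Proof Sketch.** We maintain a vector $w$ with $w(0)=1$ and a bound $\|Pw\|\le\rho$. For an unused coordinate $a$, the decoys compare the sketched norms of $w+\rho e_a$ and $w-\rho e_a$. This gives a noisy sign of $\langle Pw,Pe_a\rangle$. With $O(K)$ such signs we can reduce $\rho$ by a constant factor. As $\rho$ falls, the clipped decoy gradients grow like $1/\rho$ while the noise stays fixed. The time spent overcoming the noise is therefore a convergent geometric series. Appendix B.2 has the details.

The first term in $T_0$ is the time at which the load reaches order $K$. For full batches, Theorems 1 and 3 therefore meet.

**Corollary 4 (Threshold).** *Fix $\mu>0$, $\varepsilon\ge0$ and $\delta\le1/2$ such that $\mu$-GDP implies $(\varepsilon,\delta')$-DP for some $\delta'<\delta$. Consider full-batch training on at most $n+1$ examples with $\sigma=\sqrt T/\mu$, where $n\to\infty$, $T/(n\log n)\to\infty$ and $\log T=o(n)$. There is a constant $C'=C'(\mu,\varepsilon,\delta)$ such that, for all large $n$:*

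1. *If $k\ge C'n\mu$, a frozen shared sketch gives $(\varepsilon,\delta)$-DP for every workload.*
2. *If $k\le cn\mu$, it fails $(\varepsilon,\delta)$-DP for some workload.*

*Proof.* For item 1, choose $\gamma$ so small that $\mu/\sqrt{1-\gamma}$-GDP still implies $(\varepsilon,\delta'')$-DP with $\delta''<\delta$. The load is at most $(n+1)\mu$, and the extra term in Corollary 2 tends to zero. For item 2, apply Theorem 3 with $K=\lfloor cn\mu\rfloor$ and $J=\lceil72\log K\rceil$. The lower bound on $\varepsilon$ tends to infinity. ∎

The dependence on accuracy in Theorem 1 is also optimal.

**Proposition 5.** *Let $q=1$, $n\le\sigma\sqrt k$ and $C/\sqrt k\le\gamma\le c$. There is a workload of load $O(\gamma k)$ whose last gradient satisfies $\|PM\|^2<(1-\gamma)\|M\|^2$ with probability at least $0.9$.*

### 6.2 Two Steps on a Convex Loss

**Theorem 6.** *For every $k\ge1$, $\sigma>0$, $\varepsilon\ge0$ and $\delta<1$, there is a fixed convex quadratic loss on which two steps of full-batch gradient descent with a frozen sketch are not $(\varepsilon,\delta)$-DP.*

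**Proof Sketch.** Decoys with linear losses write a multiple of $P^\top Pe_0$ into the first update. The target's quadratic loss subtracts this from $e_0$, which puts its second gradient almost in the kernel of $P$. Appendix B.4 gives the proof.

## 7 Conclusion

A reused sketch is safe while its load is a small multiple of $k$, and for long full-batch runs this criterion is tight up to constants. A shared sketch should therefore be redrawn, while a per-example sketch need not be. Three questions remain:

1. **Large batches and short runs.** The bounds match when the first term of $T_0$ dominates. Otherwise, aggregation and sampling noise may protect the sketch better than the load indicates.
2. **Fixed losses.** Theorem 6 is qualitative in the dataset size. We do not know whether a fixed convex loss attains the threshold $n\mu$.
3. **Constants.** Ours are not optimized, and Theorem 1 is vacuous at $k=32$. A numerical accountant for reuse at that size would need a finer analysis.

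## A Additional Preliminaries

We use three standard facts. For the last two, see Vershynin (2018).

**(F1) Ville's inequality.** A nonnegative martingale with $X_0=1$ satisfies $\Pr(\sup_tX_t>a)\le1/a$.

**(F2)** If $g\sim\mathcal N(0,I_k/k)$, then $\Pr(\|g\|>1+\sqrt{2x/k})\le e^{-x}$.

**(F3)** Let $X_1,\dots,X_m\in\mathbb R^k$ be i.i.d., with $|\langle\nu,X_1\rangle|$ distributed as $|\mathcal N(0,1/k)|$ for every unit vector $\nu$. For $x\ge k$, with probability at least $1-e^{-x}$,
$$\Big\|\sum_a(X_a-\mathbb EX_a)\Big\|\le C\sqrt{mx/k}.$$
This is the sub-Gaussian Hoeffding inequality applied over a $1/2$-net of the sphere with at most $5^k$ points.

## B Theory

### B.1 Proof of Theorem 1

Let $\mathcal S$ be the Euclidean space of symmetric $p\times p$ matrices. Put
$$u=k\gamma^2/32,\qquad v=162/k .$$

**Lemma 7.** *If $U\in\mathcal S$ and $\|U\|\le k/4$, then $\mathbb Ee^{\langle U,\Delta\rangle}\le e^{2\|U\|^2/k}$.*

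*Proof.* Let $\lambda_j$ be the eigenvalues of $U$ and $x_j=2\lambda_j/k\in[-1/2,1/2]$. By rotational invariance, $\langle U,\Delta\rangle$ has the law of $\sum_j\lambda_j(\chi^2_{k,j}/k-1)$ with independent terms. Its log-moment generating function is $\frac k2\sum_j(-x_j-\log(1-x_j))\le\frac k2\sum_jx_j^2$. ∎

**Lemma 8 (Non-adaptive concentration).** *Fix $O\in\mathcal S$ with $\|O\|\le1$. Fix a self-adjoint operator $R$ on $\mathcal S$ with $0\preceq R\preceq I$ and $\operatorname{tr}R\le u$. Then*
$$\Pr(|\langle O,\Delta\rangle|>\gamma)\le2e^{-4u},\qquad \Pr(\langle\Delta,R\Delta\rangle>vu)\le2e^{-4u}.$$

*Proof.* The first bound is Markov's inequality and Lemma 7 with $U=\pm(k\gamma/4)O$.

For the second, let $G$ be standard Gaussian in $\mathcal S$ and $U_G=\frac{\sqrt k}2R^{1/2}G$. Define
$$F(D)=\mathbb E_G\Big[\exp\big(\langle U_G,D\rangle-\tfrac12\|R^{1/2}G\|^2\big)\,\mathbf 1\{\|U_G\|\le k/4\}\Big].$$
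Lemma 7 gives $\mathbb EF(\Delta)\le1$.

Fix $D$ with $a=\|R^{1/2}D\|>0$, and set $E=R^{1/2}D/a$ and $s=\sqrt{2u}$. Substitute $G+sE$ for $G$, which introduces the density factor $e^{-s\langle E,G\rangle-u}$. Then restrict the expectation to
$$\Omega=\{\|R^{1/2}G\|^2\le2u\}.$$
This set is symmetric and has probability at least $1/2$, since $\operatorname{tr}R\le u$.

On $\Omega$ we have $\|R^{1/2}(G+sE)\|^2\le8u$. Hence $\|U_{G+sE}\|\le k\gamma/4$, and the indicator equals one. The terms linear in $G$ have mean zero conditionally on $\Omega$. Jensen's inequality now gives
$$F(D)\ge\tfrac12\exp\big(a\sqrt{ku/2}-5u\big).$$
If $a^2>vu=162u/k$, then $F(D)>\frac12e^{4u}$. Markov's inequality finishes the proof. ∎

We now work in the capped run. Fix one sketch, condition on all the others, and relabel its last use as step $T$. Let $\mathcal I_t$ be the set of examples that use it at step $t$, and $B_t=|\mathcal I_t|$.

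For $D\in\mathcal S$, let $f_D(y_{\le t})$ be the density of the outputs when this sketch's $\Delta$ is replaced by $D$. Let $\pi=\mathcal N(0,vI)$ on $\mathcal S$, and put $\bar f=\int f_D\,d\pi(D)$. Define operators on $\mathcal S$ by
$$H_t=\frac2{\sigma^2}\sum_{s\le t}B_s\sum_{i\in\mathcal I_s}O_{s,i}\otimes O_{s,i},\qquad R_t=vH_t(I+vH_t)^{-1}.$$
Both are functions of $y_{<t}$, and $0\preceq R_t\preceq I$. For $t<T$, the load assumption gives
$$\operatorname{tr}R_t\le v\operatorname{tr}H_t\le324\Lambda^2/k\le u. \tag{2}$$

**Lemma 9 (Information bound).** *Fix $D\in\mathcal S$. With probability at least $1-e^{-u}$ under $f_D$, simultaneously for all $t<T$,*
$$f_D(y_{\le t})\le\bar f(y_{\le t})\exp\big(2u+\langle D,R_tD\rangle/v\big).$$

*Proof.* For $D'\in\mathcal S$, let
$$\phi_s=\sigma^{-1}\sum_{i\in\mathcal I_s}\big(\operatorname{cap}(M_{s,i},D')-\operatorname{cap}(M_{s,i},D)\big).$$
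This is a function of $y_{<s}$. Put $W_t=\sum_{s\le t}\langle\xi_s,\phi_s\rangle$ and $V_t=\sum_{s\le t}\|\phi_s\|^2$, where $\xi_s$ is the noise under $f_D$. The contributions of the other sketches cancel, so $f_{D'}/f_D=e^{W_t-V_t/2}$.

The process $X_t=\int e^{-W_t-V_t/2}\,d\pi(D')$ is a nonnegative martingale with $X_0=1$. By (F1), it stays at most $e^u$ with probability at least $1-e^{-u}$. The Cauchy–Schwarz inequality gives
$$\Big(\int e^{-V_t/2}\,d\pi\Big)^2\le X_t\cdot\frac{\bar f(y_{\le t})}{f_D(y_{\le t})}. \tag{3}$$

By (1) and Cauchy–Schwarz within each batch, $V_t\le\langle D'-D,H_t(D'-D)\rangle$. Evaluating the resulting Gaussian integral in an eigenbasis of $H_t$ yields
$$\Big(\int e^{-V_t/2}\,d\pi\Big)^2\ge\det(I+vH_t)^{-1}\exp\big(-\langle D,R_tD\rangle/v\big).$$
The determinant is at most $e^{v\operatorname{tr}H_t}\le e^u$ by (2). Combining this with (3) proves the lemma. ∎

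*Proof of Theorem 1.* Call step $t$ *bad* if either of the following holds:

- $|\langle O_{t,i},\Delta\rangle|>\gamma$ for some $i\in\mathcal I_t$;
- $t<T$ and $\langle\Delta,R_t\Delta\rangle>vu$.

Badness is determined by $(\Delta,y_{<t})$. A step with $B_t=0$ cannot be the first bad step, since then $R_t=R_{t-1}$, with $R_0=0$. For $B_t\ge1$ and each fixed $y_{<t}$, Lemma 8 and (2) give
$$\Pr_\Delta(t\text{ is bad})\le(2B_t+2)e^{-4u}\le4B_te^{-4u}.$$

Let $\mathcal E$ be the event of Lemma 9 with $D=\Delta$. If $\mathcal E$ holds and $t$ is the first bad step, then $f_\Delta(y_{<t})\le e^{3u}\bar f(y_{<t})$. The density $\bar f$ does not depend on $\Delta$. Therefore
$$\Pr(\mathcal E,\ t\text{ is the first bad step})\le e^{3u}\int\bar f(y_{<t})\Pr_\Delta(t\text{ is bad})\,dy_{<t}\le4B_te^{-u}.$$

Summing over $t$ and adding $\Pr(\mathcal E^c)$ bounds the probability of a bad step by $5e^{-u}\sum_tB_t$. Summing over all sketches that are used gives $5Ne^{-u}$.

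Finally, run Algorithm 1 and the capped run with the same sketches and noise. If the capped run has no bad step, the two coincide by induction on $t$. ∎

### B.2 Proof of Theorem 3

Write $P_a=Pe_a$. Call a coordinate *unused* if it lies outside the support of all earlier gradients. The columns of $P$ at unused coordinates are independent of the past.

Let $w$ be determined by the past outputs, with $w(0)=1$. A *probe* of an unused coordinate $a\notin\operatorname{supp}w$ at scale $\rho$ lasts
$$r(\rho)=\left\lceil C_0k\Big(\frac{1-q}B+\frac{\sigma^2\rho^2}{B^2}\Big)\right\rceil$$
steps, where $C_0$ is a large absolute constant. During the probe, half of the decoys have gradient $\frac4\rho(w+\rho e_a)$ and half have gradient $-\frac4\rho(w-\rho e_a)$. The target has gradient zero. Let $b_a$ be the sign of the sum of coordinate $0$ of these outputs.

**Lemma 10.** *Probe $m$ distinct unused coordinates with the same $w$ and $\rho$. Condition on the past and on the columns of $P$ at used coordinates and on $\operatorname{supp}w$. Write $x=Pw=\|x\|\hat x$ with $\hat x$ a unit vector. Then:*

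1. *The vectors $b_aP_a$ are i.i.d. with mean $-\kappa\hat x/\sqrt k$, for some $\kappa\in[0,1]$.*
2. *Their components orthogonal to $\hat x$ have the same law as those of $P_a$.*
3. *If $\rho/2\le\|x\|\le\rho$, then $\kappa\ge1/12$.*

*Proof.* Put $g=P_a$, $r=r(\rho)$ and $\alpha_\pm=\max\{\rho/4,\|x\pm\rho g\|\}$. Then $b_a$ is the sign of
$$S=\frac{N_+}{\alpha_+}-\frac{N_-}{\alpha_-}+\sigma\sqrt r\,Z,$$
where $N_\pm\sim\operatorname{Bin}(rn/2,q)$ and $Z\sim\mathcal N(0,1)$ are independent. Different probes use independent columns, batches and noise, so they are i.i.d.

The conditional law of $b_a$ given $g$ depends only on $\langle x,g\rangle$ and $\|g\|$. Rotational symmetry about $\hat x$ gives item 2 and shows that the mean is parallel to $\hat x$.

Let $\psi(g)=-\mathbb E[b_a\mid g]$. This function is odd. If $\langle x,g\rangle>0$, then $\alpha_+\ge\alpha_-$. In that case $S$ is at most the symmetric variable $(N_+-N_-)/\alpha_-+\sigma\sqrt rZ$, so $\psi(g)\ge0$. Thus
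$$\kappa=\sqrt k\,\mathbb E\big[|\psi(g)|\,|\langle\hat x,g\rangle|\big]\in[0,1],$$
which proves item 1.

For item 3, consider the event
$$\{\sqrt k\,|\langle\hat x,g\rangle|\ge1/2,\ \|g\|\le2\}.$$
It has probability at least $0.61-0.25>1/3$. By symmetry, assume on this event that $\langle\hat x,g\rangle>0$. Then $\alpha_\pm\in[\rho/4,3\rho]$ and $\alpha_+=\|x+\rho g\|\ge\rho/2$.

If $\alpha_-=\rho/4$, then $\alpha_+^2-\alpha_-^2\ge3\rho^2/16$. Otherwise $\alpha_+^2-\alpha_-^2=4\rho\langle x,g\rangle\ge\rho^2/\sqrt k$. In both cases the difference is at least $\rho^2/(6\sqrt k)$, so
$$\frac1{\alpha_-}-\frac1{\alpha_+}=\frac{\alpha_+^2-\alpha_-^2}{\alpha_+\alpha_-(\alpha_++\alpha_-)}\ge\frac1{324\rho\sqrt k}.$$
Consequently,
$$\mathbb E[S\mid g]\le-\frac{rB}{648\rho\sqrt k},\qquad \operatorname{Var}(S\mid g)\le\frac{16rB(1-q)}{\rho^2}+\sigma^2r .$$
For large $C_0$, Chebyshev's inequality gives $\Pr(S\ge0\mid g)\le1/4$, so $\psi(g)\ge1/2$. Hence $\kappa\ge\frac13\cdot\frac12\cdot\frac12=\frac1{12}$. ∎

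*Proof of Theorem 3.* Set
$$w_0=e_0,\qquad \rho_j=3\sqrt{K/k}\,(47/48)^j,\qquad m=\lceil C_1K\rceil,$$
where $C_1$ is a large absolute constant. By (F2), $\|Pw_0\|\le\rho_0$ except with probability $e^{-K}$. In round $j=0,\dots,J-1$, probe $m$ unused coordinates with $w_j$ at scale $\rho_j$, and set
$$w_{j+1}=w_j+\frac{\rho_j\sqrt k}{2m}\sum_ab_ae_a .$$

Suppose $x=Pw_j$ satisfies $\|x\|\le\rho_j$. By Lemma 10,
$$Pw_{j+1}=\Big(\|x\|-\frac{\kappa\rho_j}2\Big)\hat x+\frac{\rho_j\sqrt k}{2m}\sum_a\big(b_aP_a-\mathbb E[b_aP_a]\big).$$
If $\|x\|<\rho_j/2$, the first term has norm at most $\rho_j/2$. Otherwise $\kappa\ge1/12$, and its norm is at most $23\rho_j/24$.

Since $|\langle\nu,b_aP_a\rangle|=|\langle\nu,P_a\rangle|$, fact (F3) applies to the second term. Except with probability $e^{-K}$, its norm is at most $C\rho_j\sqrt{K/m}\le\rho_j/48$. So $\|Pw_{j+1}\|\le\rho_{j+1}$.

By induction, $\|Pw_J\|\le\rho_J\le1/z$ with probability at least $1-(J+1)e^{-K}$. The rounds take $T_0=m\sum_{j<J}r(\rho_j)$ steps and use $1+mJ$ coordinates. Since $k\sum_j\rho_j^2=O(K)$, this gives the stated bound on $T_0$.

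After step $T_0$, give the decoys gradient zero and the target gradient $zw_J$. When $z\|Pw_J\|\le1$, this gradient is not clipped, and its coordinate $0$ equals $z$.

For the last assertion, a sufficiently small $c$ ensures $T_0\le T/2$. Sum coordinate $0$ over the remaining $T_1\ge T/2$ outputs. Without the target, the sum is $\mathcal N(0,\sigma^2T_1)$. With the target, it is that noise plus $zT_1$, except with probability at most $1/4$.

Test whether the sum exceeds $zT_1/2$. Each Gaussian error probability is at most $\tau=e^{-z^2\mu^2/16}$. Hence $(\varepsilon,1/2)$-DP requires $3/4-\tau\le e^\varepsilon\tau+1/2$. This gives $\varepsilon\ge z^2\mu^2/16-\log8$, which implies the stated bound. ∎

### B.3 Proof of Proposition 5

Take $w=e_0$, $\rho=3/2$ and $m=\lceil(48\gamma)^2k\rceil$. The assumptions give $m=O(\gamma^2k)$ and $\zeta:=\sqrt{m/k}\in[48\gamma,1]$. Probe $m$ coordinates, and let the last gradient be
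$$M=e_0+m^{-1/2}\sum_ab_ae_a,\qquad \|M\|^2=2 .$$
Since $n\le\sigma\sqrt k$, each probe takes $O(k\sigma^2/n^2)$ steps. The squared load is therefore $O(mk)=O(\gamma^2k^2)$.

By Lemma 10, the component of $PM$ along $P_0$ has conditional mean $\|P_0\|-\kappa\zeta$ and variance at most $1/k$. The orthogonal component is $\mathcal N(0,I_{k-1}/k)$.

Chebyshev's inequality shows that the following hold together with probability at least $0.9$. First, $\|P_0\|=1+O(k^{-1/2})$, which lies in $[3/4,3/2]$, so $\kappa\ge1/12$. Second,
$$\frac{\|PM\|^2}{\|M\|^2}=\frac{(1-\kappa\zeta)^2+1}2+O(k^{-1/2})\le1-\frac\zeta{24}+O(k^{-1/2}).$$
The right side is at most $1-2\gamma+O(k^{-1/2})$, which is below $1-\gamma$ when $\gamma\ge C/\sqrt k$. ∎

### B.4 Proof of Theorem 6

Let $\theta\in\mathbb R^{m+1}$, with $\theta_1=0$ and $\theta_{t+1}=\theta_t-y_t$. For parameters $s,z,\lambda>0$, use the following losses.

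- The $2m$ decoys have linear losses $\langle\pm e_a-se_0,\theta\rangle$, for $a=1,\dots,m$.
- The target has loss $z\big(\theta(0)+\frac\lambda2\sum_{a\ge1}\theta(a)^2\big)$.

Write $h(x)=1/\max\{1,\|x\|\}$. The target's first gradient is $ze_0$. Hence for $a\ge1$,
$$\theta_2(a)=-\big(h(P_a-sP_0)-h(P_a+sP_0)+\sigma\xi_1(a)\big).$$
Its second gradient is $zw$, where $w=e_0+\lambda\sum_{a\ge1}\theta_2(a)e_a$.

For $g\sim\mathcal N(0,I_k/k)$, symmetry and a change of variables give
$$\Psi(x):=\mathbb E\big[g\,(h(g-x)-h(g+x))\big]=2\,\mathbb E\Big[(g+x)h(g)e^{-k\langle g,x\rangle-k\|x\|^2/2}\Big].$$
Thus $\Psi$ is smooth and $\Psi(0)=0$. By rotational invariance, its derivative at $0$ is $a_kI$, where
$$a_k=2\,\mathbb E\big[h(g)(1-\|g\|^2)\big]=2\,\mathbb E\big[(h(g)-1)(1-\|g\|^2)\big]>0 .$$

Choose $\lambda=1/(a_ksm)$. Conditionally on $P_0$, the law of large numbers gives
$$Pw\longrightarrow P_0-\frac{\Psi(sP_0)}{a_ks}\qquad(m\to\infty).$$
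This limit tends to $0$ as $s\to0$. So for any $z$ we can choose $s$, and then $m$, such that $z\|Pw\|\le1$ with probability at least $1-1/z$. On that event, the target's clipped gradient at step 2 has coordinate $0$ equal to $z$. At step 1 that coordinate is at most $1/\|P_0\|$.

The decoys contribute the same vector at both steps, because their losses are linear and the sketch is frozen. Consider $Y=y_2(0)-y_1(0)$. Without the target, $Y\sim\mathcal N(0,2\sigma^2)$. With the target, $Y$ is at least that noise plus $z-1/\|P_0\|$, with probability at least $1-1/z$.

As $z\to\infty$, the probability of $\{Y>z/2\}$ tends to $0$ without the target and to $1$ with it. This rules out $(\varepsilon,\delta)$-DP for any given $\varepsilon$ and $\delta<1$. ∎
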